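# The best noise for hiding a shift from orthogonally invariant observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which additive noise $X\in\mathbb R^{d\times k}$, of unit average variance, best hides a shift $v$ from a statistician who sees only an $O(d)$-invariant function of $X+v$. For shifts of norm at most $r$, existing bounds on the Fisher information are of order $\min\{1,r^2/d\}$, which is exact for Gaussian noise. We prove that the optimum over all noise laws is of order $\min\{1,r^2\min(k,d)/d^2\}$. For wide models it is attained by a product of two Gaussian matrices. When the optimum tends to zero, we also find its leading constant in three regimes. The constant comes from the first Airy zero when $k=1$, equals $72\pi^2/125$ when $1\ll k\ll d$, and is the Gaussian constant when $k\gg d$. As an application, a linear generator can release unlimited differentially private synthetic data after a perturbation whose mean squared norm stays bounded as the width $d$ grows. With Gaussian noise, it must grow at least like $\sqrt d$.

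## 1. Introduction

Fix $d\ge2$ and $k\ge1$. A curator holds $v\in\mathbb R^{d\times k}$, draws a noise matrix $X$ whose law does not depend on $v$, and publishes $f(X+v)$. The map $f$ may be randomized, and it is $O(d)$-invariant: $f(Uy)$ and $f(y)$ have the same law for all $U\in O(d)$. A statistician then tests $v$ against a nearby shift $v+tH$. The Fisher information $I_f(v)[H]$ measures how easy this test is.

Pierquin et al. (2026a) proved that every smooth $O(d)$-invariant noise density $p$ satisfies
$$I_f(v)[H]\le\Big(\frac1{L(p)}+\frac{d-1}{R(p)\|v\|_F^2}\Big)^{-1}\|H\|_F^2. \tag{1}$$
Here $L(p)$ and $R(p)$ are the largest eigenvalues of the covariances of $\nabla p/p$ and $\nabla^2p/p$. Standard Gaussian noise has $L=1$ and $R=2$, and it underlies the guarantees for synthetic data of Pierquin et al. (2026b).

Since (1) covers many noise laws, the curator has a choice to make: *at a given mean squared error, which noise leaks the least?*

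If $X+v$ itself is published, the Cramér–Rao inequality selects the Gaussian. Related high-dimensional optimality results hold for differential privacy (Dong et al., 2021; Wei et al., 2026). For invariant observations, we show that the Gaussian can lose a factor of order $d/k$. The shift acts on the Gram matrix like a small change in the covariance of the noise, so a noise with a random covariance hides it better.

We first turn this observation into an upper bound and apply it to synthetic data. We then prove matching lower bounds for arbitrary noise, without smoothness or symmetry, and compute the leading constants. Proofs are collected in Appendix A.

Several ingredients have precedents. The Gram reduction and the variational approach come from Pierquin et al. (2026a,b). Farokhi and Sandberg (2019) and Alghamdi et al. (2023) design noise by minimizing Fisher information through a Schrödinger equation, and the latter obtain an Airy law for the absolute-value cost. In those works the perturbed value is fully observed. Sheffet (2019) adds Wishart noise directly to a Gram matrix, whereas our noise is added to the parameter. The functional behind our large-$k$ constant is the free Fisher information of Voiculescu (1993). To our knowledge, the choice of noise under invariant observation has not been studied before.

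## 2. Setting and notation

Write $Y=X+v$ and $G=Y^\top Y$. Every invariant release is a post-processing of $G$ (Pierquin et al., 2026a, Proposition 1), so we study $G$. For a smooth function $F$, let $\dot F=\langle\nabla F(Y),H\rangle_F$. To allow arbitrary noise, we use the weak definition
$$I_X(v)[H]=\sup_F\big\{2\,\mathbb E\dot F-\mathbb EF(Y)^2\big\}, \tag{2}$$
where $F$ ranges over the $O(d)$-invariant functions in $C_c^\infty(\mathbb R^{d\times k})$. For a regular density, integration by parts shows that (2) is the usual Fisher information of $G$.

A radial cutoff shows that (2) may be tested on any smooth invariant $F$ with $F(Y)\in L^2$ and $\dot F\in L^1$. Rescaling $F$ gives $(\mathbb E\dot F)^2\le I_X(v)[H]\,\mathbb EF(Y)^2$.

We call $X$ *admissible* if $\mathbb E\|X\|_F^2\le dk$. For $r>0$, define
$$\mathcal I(X,r)=\sup_{\|v\|_F\le r,\ \|H\|_F\le1}I_X(v)[H],\qquad \mathcal I^\star(d,k,r)=\inf_{X\text{ admissible}}\mathcal I(X,r).$$

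**Proposition 1 (Symmetrization).** *The infimum may be restricted to bi-invariant noise, meaning $UXO\overset d=X$ for all $U\in O(d)$ and $O\in O(k)$. Moreover, $\mathcal I^\star$ is nondecreasing in $k$.*

We also need the location Fisher information of a random symmetric $k\times k$ matrix $\Sigma$ in a symmetric direction $B$:
$$J_\Sigma[B]=\sup_{\phi\in C_c^\infty}\big\{2\,\mathbb E\,\partial_B\phi(\Sigma)-\mathbb E\phi(\Sigma)^2\big\}.$$
When it is finite, the Riesz theorem gives a *score* $s_B(\Sigma)$ with $\mathbb E\,\partial_B\phi=\mathbb E[s_B\phi]$ and $\mathbb Es_B^2=J_\Sigma[B]$.

Throughout, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive universal constants.

## 3. Releasing $f(X+v)$ when $X$ has a random covariance

Let $X$ be admissible and bi-invariant, with first column $X_1$. Testing (2) on the centered squared norm of the first column of $Y$ gives
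$$\mathcal I(X,r)\ge\frac{4r^2}{4r^2+\operatorname{Var}\|X_1\|^2}.$$
For Gaussian and Frobenius-radial Laplace noise, this variance is $O(d)$. Neither can therefore beat the order $\min\{1,r^2/d\}$.

Optimizing (1) over $p$ cannot beat it either. Some entry $x$ of $X$ has $\mathbb Ex^2\le1$, so $L(p)\ge1$ by Cramér–Rao. Also $\mathbb E[(\partial_x^2p/p)\cos x]=-\mathbb E\cos x\le-1/2$, so $R(p)\ge1/4$.

We thus need a noise whose Gram matrix does not concentrate, and a different bound. Consider Gaussian rows with covariance $\Sigma$. After a rotation, $d-k$ rows of $v$ vanish. To first order, moving $v^\top v$ by $B$ has the same effect on the law of $G$ as moving the covariance of these rows by $B/(d-k)$. If $\Sigma$ is random, this move is hard to detect.

**Theorem 2 (Covariance mixtures).** *Let $d>k$ and $X=N\Sigma^{1/2}$, where $N$ is a standard Gaussian $d\times k$ matrix, $\Sigma\succ0$ is independent of $N$, and $\mathbb E\|\Sigma^{-1}\|_{\rm op}^2<\infty$. For all $v,H$, with $B=v^\top H+H^\top v$,*
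$$I_X(v)[H]\le\frac{J_\Sigma[B]+\frac k2\,\mathbb E\operatorname{tr}\big[(\Sigma^{-1}B)^2\big]}{(d-k)^2}.$$

For a Wishart matrix $\Sigma$, the noise is easy to sample. Let $Z_1\in\mathbb R^{d\times m}$ and $Z_2\in\mathbb R^{m\times k}$ be independent standard Gaussian matrices, and set
$$X^{(m)}=Z_1Z_2/\sqrt m .$$
Its entries are centered and uncorrelated, with unit variance.

**Corollary 3 (Product noise).** *Let $d>k$ and $X=X^{(4k+4)}$. For all $v,H$,*
$$I_X(v)[H]\le\frac{19(k+1)\|v\|_{\rm op}^2}{(d-k)^2}\,\|H\|_F^2 .$$

The Fisher information of $X+v$ itself is at least $\|H\|_F^2$ by Cramér–Rao. The factor in Corollary 3 therefore also bounds the contraction coefficient of Pierquin et al. (2026a).

## 4. Application to synthetic data release

In the linear model of Pierquin et al. (2026a,b), the curator perturbs the trained parameter into $V=v+\sigma X$ and publishes $ZV$. The matrix $Z\in\mathbb R^{n_{\rm syn}\times d}$ is standard Gaussian and hidden, so this release is $O(d)$-invariant.

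A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws $P,Q$ on adjacent datasets satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. The proof of Theorem 2 also controls higher moments of the score, which gives a guarantee at any sensitivity.

**Theorem 4 (Privacy at a cost independent of the width).** *Let $d\ge2k$ and $\varepsilon,\delta\in(0,1)$. Assume that all trained parameters satisfy $\|v\|_{\rm op}\le r$, and that adjacent datasets give $\|v-w\|_F\le\Delta$. Set*
$$q=2\big\lceil\tfrac12\log_2(1/\delta)\big\rceil,\qquad m=4(k+q-1),\qquad \sigma^2=\frac{Cr\Delta\sqrt{q(k+q)}}{\varepsilon d},$$
*with $C$ large enough. Then every invariant release of $V=v+\sigma X^{(m)}$ is $(\varepsilon,\delta)$-differentially private, and*
$$\mathbb E\|V-v\|_F^2=\frac{Ckr\Delta\sqrt{q(k+q)}}{\varepsilon}.$$

To compare with Gaussian noise, fix all parameters except $d$, with $0<\Delta\le r$. Unlimited synthetic data reveal $V^\top V$. For shifts supported on the first column, with norms $r$ and $r-\Delta$, the means of $(V^\top V)_{11}$ differ by at least $r\Delta$. The variances are at most $2d\sigma^4+4r^2\sigma^2$. By Chebyshev's inequality, privacy requires $\sqrt d\,\sigma^2$ to stay bounded away from zero. Hence $\mathbb E\|V-v\|_F^2$ grows at least like $\sqrt d$.

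This comparison concerns the error of the parameter, or equivalently the prediction error on isotropic inputs. It does not say that $v^\top v$ can be estimated better. Gaussian noise inflates $V^\top V$ by a nearly deterministic amount, which an analyst or an adversary can subtract. Product noise makes that inflation random.

## 5. Releasing $f(X+v)$ when $X$ is arbitrary

We now show that the rate of Corollary 3 is optimal. Admissibility controls only the first moment of $X^\top X$, so the variance of a linear statistic of $G$ may be infinite. We use resolvents and bounded statistics instead.

**Proposition 5.** *For all $r>0$, and for $2\le k\le d$ in the second inequality,*
$$\mathcal I^\star(d,1,r)\ge\frac{r^2}{4(d+2r+2)^2},\qquad \mathcal I^\star(d,k,r)\ge\Big(1-\frac kd\Big)^2\frac{(k-1)r^2}{(k-1)r^2+d^2}.$$

**Theorem 6 (Optimal rate).** *For all $d\ge2$, $k\ge1$ and $r>0$,*
$$c\min\Big\{1,\frac{r^2\min(k,d)}{d^2}\Big\}\le\mathcal I^\star(d,k,r)\le C\min\Big\{1,\frac{r^2\min(k,d)}{d^2}\Big\}.$$

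In particular, shifts of norm $o(d/\sqrt k)$ can be hidden when $k\le d$. Gaussian noise requires norm $o(\sqrt d)$.

For $k\ll d$, the leading constant is given by a location problem on the positive semidefinite cone:
$$\mathcal J_k=\inf\Big\{\sup_{\|e\|=1}J_\Sigma[ee^\top]\ :\ \Sigma\succeq0,\ \mathbb E\operatorname{tr}\Sigma\le k\Big\}.$$
Let $a_1\approx-2.338$ be the first zero of the Airy function.

**Theorem 7 (Optimal constants).** *Let $d\to\infty$, with $k$ and $r$ depending on $d$ and $r^2\min(k,d)/d^2\to0$.*

1. *If $k$ is fixed, then $\mathcal I^\star\sim4\mathcal J_k\,r^2/d^2$. In particular,*
$$\mathcal I^\star(d,1,r)\sim\frac{64|a_1|^3}{27}\,\frac{r^2}{d^2}.$$
2. *If $k\to\infty$ and $k/d\to0$, then*
$$\mathcal I^\star\sim\frac{72\pi^2}{125}\,\frac{kr^2}{d^2}.$$
3. *If $k/d\to\infty$, then $\mathcal I^\star\sim2r^2/d$.*

By Theorem 6, the condition on $r$ says exactly that $\mathcal I^\star\to0$.

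In the first two cases, covariance mixtures approach the optimum. For $k=1$, the limiting density of $\Sigma$ is proportional to $\operatorname{Ai}(a_1+\frac23|a_1|x)^2$ on $x\ge0$. In the second case, the eigenvalues of $\Sigma$ have the limiting density
$$\mu_\star(x)=\sqrt{\tfrac{18}{125}\big(\tfrac52-x\big)},\qquad 0\le x\le\tfrac52,$$
which has mean $1$ and satisfies $\int\mu_\star^3=27/125$. In the third case, the Gaussian bound of Pierquin et al. is optimal among all noise laws, including its constant.

## 6. Conclusion

Under orthogonally invariant observation, Gaussian noise has the optimal rate for all radii only when $k$ is at least of order $d$. For wider models, a random covariance reduces the Fisher information by a further factor of order $d/k$, and no noise does better. We have not determined the leading constant when $k$ is proportional to $d$, or when $\mathcal I^\star$ stays bounded away from zero.

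## Impact Statement

This work is theoretical. The guarantee of Theorem 4 relies on exact invariance of the release, so it does not cover publication of the parameters or of the latent inputs.

## A. Proofs

For $e$ uniform on the unit sphere of $\mathbb R^n$ and $A$ symmetric, we use the standard formulas
$$\mathbb E\,e^\top Ae=\frac{\operatorname{tr}A}n,\qquad\mathbb E(e^\top Ae)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{n(n+2)},\qquad\operatorname{Var}(e^\top Ae)\le\frac{2\|A\|_F^2}{n^2}. \tag{3}$$

### A.1. Proof of Proposition 1

If $F$ is invariant, so is $y\mapsto F(yO)$. Hence $I_{UXO}(v)[H]=I_X(U^\top vO^\top)[U^\top HO^\top]$, and $\mathcal I(UXO,r)=\mathcal I(X,r)$ for fixed $U,O$. By (2), $\mathcal I(X,r)$ is a supremum of linear functionals of the law of $X$. Averaging over Haar-distributed $U,O$ therefore cannot increase it.

If $X$ is admissible and bi-invariant, its first $k'$ columns form an admissible noise. Restricting shifts and test functions to these columns proves monotonicity. ∎

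### A.2. Proof of Theorem 2

Let $n=d-k$ and $\Omega=v^\top v$. Rotating $v$ and $H$ together leaves $B$ unchanged, so we assume that the last $n$ rows of $v$ vanish. We also assume $J_\Sigma[B]<\infty$.

For $\Theta\succeq0$, put $M=(I+2\Theta\Sigma)^{-1}\Theta$. This matrix is symmetric, with $0\preceq M\preceq\Theta$. A Gaussian integral gives
$$\varphi(\Sigma):=\mathbb E[e^{-\operatorname{tr}\Theta G}\mid\Sigma]=\det(I+2\Theta\Sigma)^{-d/2}e^{-\operatorname{tr}M\Omega}.$$
Factor $\varphi=\varphi_0\varphi_1$, where $\varphi_0=\det(I+2\Theta\Sigma)^{-n/2}$ comes from the last $n$ rows and $\varphi_1$ from the first $k$. These functions are smooth near the closed cone, and each of their derivatives is bounded on it. They may therefore be integrated by parts against a score.

Write $\partial_A$ for a derivative in $\Sigma$, and a dot for the derivative in $v$ along $H$. Then
$$\dot\varphi=-\operatorname{tr}(MB)\,\varphi,\qquad\partial_A\varphi_0=-n\operatorname{tr}(MA)\,\varphi_0,\qquad\partial_AM=-2MAM. \tag{4}$$

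Say that $\xi\in L^2$ *represents* a function of $\Theta$ if that function equals $\mathbb E[\xi e^{-\operatorname{tr}\Theta G}]$ for all $\Theta\succeq0$. For bounded measurable $F$, the derivative of $\mathbb EF(Y)$ along $H$ is $\mathbb E[F(Y)\langle X\Sigma^{-1},H\rangle_F]$. By uniqueness of Laplace transforms, any $\xi$ representing $\mathbb E\dot\varphi$ has the same conditional expectation given $G$ as $\langle X\Sigma^{-1},H\rangle_F$. For such $\xi$ and every bounded invariant $F$,
$$\partial_t\big|_{t=0}\mathbb EF(Y+tH)=\mathbb E[\xi F(Y)],\qquad\text{and so}\qquad I_X(v)[H]\le\mathbb E\xi^2. \tag{5}$$

Let $\tilde A=\Sigma^{-1/2}A\Sigma^{-1/2}$, and let $N_i$ be the rows of $N$. The covariance score of the first $k$ rows is
$$\gamma_A=\tfrac12\sum_{i\le k}\big(N_i^\top\tilde AN_i-\operatorname{tr}\tilde A\big),$$
so that $\varphi_0\,\partial_A\varphi_1=\mathbb E[\gamma_Ae^{-\operatorname{tr}\Theta G}\mid\Sigma]$. By (4),
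$$n\dot\varphi=\varphi_1\partial_B\varphi_0=\partial_B\varphi-\varphi_0\partial_B\varphi_1.$$
Thus $\mathbb E\dot\varphi$ is represented by
$$\xi=(s_B-\gamma_B)/n. \tag{6}$$
Given $\Sigma$, the variable $\gamma_B$ is centered with variance $\frac k2\|\tilde B\|_F^2=\frac k2\operatorname{tr}[(\Sigma^{-1}B)^2]$. The theorem follows from (5). ∎

For later use, Bernstein's inequality for sums of centered $\chi^2$ variables gives, for $q\ge2$,
$$\mathbb E[|\gamma_A|^q\mid\Sigma]^{1/q}\le C\sqrt{q(k+q)}\;\|\Sigma^{-1}\|_{\rm op}\|A\|_F. \tag{7}$$

### A.3. Proof of Corollary 3

Let $\Xi=Z_2^\top Z_2/m$, so that $X^{(m)}\overset d=N\Xi^{1/2}$. The density of $\Xi$ on the cone is proportional to $(\det\Xi)^\nu e^{-m\operatorname{tr}\Xi/2}$, with $\nu=(m-k-1)/2$. Its score satisfies
$$s_A=\tfrac m2\operatorname{tr}A-\nu\operatorname{tr}(\Xi^{-1}A),\qquad\partial_As_A=\nu\operatorname{tr}\big[(\Xi^{-1}A)^2\big].$$

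**Lemma 8.** *Let $q\ge2$ be even and $m=4(k+q-1)$. Then*
$$\big\|\,\|\Xi^{-1}\|_{\rm op}\big\|_q\le C,\qquad\|\partial_As_A\|_{q/2}\le Cm\|A\|_F^2,\qquad\|s_A\|_q\le C\sqrt{qm}\,\|A\|_F.$$

*Proof.* For $m\ge k\ge2$, Halko et al. (2011, Proposition A.3) show that the pseudoinverse satisfies
$$\mathbb P(\|Z_2^\dagger\|_{\rm op}>t)\le\Big(\frac{e\sqrt m}{(m-k+1)t}\Big)^{m-k+1}.$$
Since $m-k+1\ge\max(3m/4,4q)$, we get $\mathbb P(\|\Xi^{-1}\|_{\rm op}>t)\le(16/t)^{2q}$ for $t\ge16$. For $k=1$, the same follows from the Chernoff bound $\mathbb P(\chi^2_m<m/t)\le(e/t)^{m/2}$. This proves the first claim, and the second follows.

As $\nu\ge2q-1$, the density times $s_A^{q-1}$, extended by zero, is $C^1$. Integration by parts gives $\mathbb Es_A^q=(q-1)\mathbb E[s_A^{q-2}\partial_As_A]$. By Hölder's inequality, $\|s_A\|_q^2\le(q-1)\|\partial_As_A\|_{q/2}$. ∎

Take $q=2$, so that $m=4k+4$. Since $J_\Xi[B]=\mathbb E\,\partial_Bs_B$, the numerator in Theorem 2 equals $\frac{m-1}2\mathbb E\operatorname{tr}[(\Xi^{-1}B)^2]$, which is at most $\frac{m-1}2\mathbb E\operatorname{tr}[\Xi^{-2}B^2]$. The inverse Wishart moment formula (von Rosen, 1988) reads
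$$\mathbb E\,\Xi^{-2}=\frac{m^2(m-1)}{(m-k)(m-k-1)(m-k-3)}\,I.$$
The numerator is therefore at most
$$\frac{8(k+1)(4k+3)^2}{3(3k+4)(3k+1)}\|B\|_F^2\le\frac{128}{27}(k+1)\|B\|_F^2.$$
Finally, $\|B\|_F\le2\|v\|_{\rm op}\|H\|_F$ and $512/27<19$. ∎

### A.4. Proof of Theorem 4

Fix an event, and let $a(t)$ be its probability when the parameter is $w+t(v-w)$, for $t\in[0,1]$. This is the expectation of an invariant function with values in $[0,1]$.

After dividing the parameters by $\sigma$, we have $\|B\|_F\le2r\Delta/\sigma^2$ along the segment. By (7), Lemma 8 and the choice of $\sigma$, the variable (6) satisfies $\|\xi\|_q\le\varepsilon/4$. Then (5) and Hölder's inequality give $|a'|\le\frac\varepsilon4a^{1-1/q}$, so
$$a(1)^{1/q}\le a(0)^{1/q}+\frac\varepsilon{4q}.$$
If $a(0)^{1/q}\ge1/4$, then $a(1)\le(1+\varepsilon/q)^qa(0)\le e^\varepsilon a(0)$. Otherwise $a(1)\le2^{-q}\le\delta$. The mean squared error is $dk\sigma^2$. ∎

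### A.5. Proofs of Proposition 5 and Theorem 6

In all lower bounds, $X$ is admissible and bi-invariant, and $u$ is an independent uniform unit vector of $\mathbb R^d$. We apply (2) for each value of $u$ and then average. We split matrices into their first column and the rest, as in $X=(X_1,X')$.

**The case $k=1$.** Take $v=ru$, $H=u$ and $F(y)=\sin(\omega(\|y\|^2-r^2)/d)$, with $\omega>0$. Put $W=\|X\|^2/d$ and $x=u^\top X$. Then $\mathbb E[x\mid W]=0$, $\mathbb Ex^2=\mathbb EW\le1$, and
$$\dot F=\frac{2\omega}d(r+x)\cos\big(\omega(W+2rx/d)\big).$$
The cosine has mean at least $1-\omega(1+2r/d)$. Its product with $x$ has mean at least $-2\omega r/d$, as one sees by subtracting $x\cos(\omega W)$. Thus
$$\mathbb E\dot F\ge\frac{2\omega r}d\Big(1-\omega\,\frac{d+2r+2}d\Big).$$
Choose $\omega=d/(2(d+2r+2))$ and use $F^2\le1$.

**The case $2\le k\le d$.** Take $v=rue_1^\top$. Consider the invariant vector
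$$F(y)=(I+y'^\top y'/d)^{-1}\,y'^\top y_1/d,$$
indexed by $j=2,\dots,k$. We differentiate $F_j$ along $H_j=ue_j^\top$. Put
$$W'=X'^\top X'/d,\qquad Q=(I+W')^{-1},\qquad w=X'^\top X_1/d,\qquad x=X'^\top u.$$
Then $F(Y)=Q(w+rx/d)$ and $\mathbb E[xx^\top\mid X]=W'$. Since $\lambda/(1+\lambda)^2\le1/4$,
$$\mathbb E\|F(Y)\|^2\le\tfrac14\big(1+(k-1)r^2/d^2\big).$$
The derivative of $Q$ along $H_j$ is $-Q(e_jx^\top+xe_j^\top)Q/d$. Hence
$$\sum_j\dot F_j=\frac{r+u^\top X_1}d\operatorname{tr}Q-\frac1d\,x^\top\big((\operatorname{tr}Q)Q+Q^2\big)(w+rx/d).$$
Its average over $u$ is
$$\frac rd\Big(\operatorname{tr}Q-\frac{\operatorname{tr}Q\operatorname{tr}(QW')+\operatorname{tr}(Q^2W')}d\Big)\ge\frac rd\Big(1-\frac kd\Big)\operatorname{tr}Q.$$
Jensen's inequality gives $\mathbb E\operatorname{tr}Q\ge(k-1)/2$. By Cauchy–Schwarz, $(\sum_j\mathbb E\dot F_j)^2\le(k-1)\,\mathcal I(X,r)\,\mathbb E\|F(Y)\|^2$. This proves Proposition 5. ∎

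For the lower bound of Theorem 6, use monotonicity in $k$ and apply Proposition 5 with $k'=\min(k,\lfloor d/2\rfloor)\ge\min(k,d)/3$ columns. For the upper bound, Gaussian noise gives $\min\{1,4r^2/d\}$ by (1), which suffices when $k\ge d/2$. When $k<d/2$, Corollary 3 also gives $152\,kr^2/d^2$. ∎

### A.6. Proof of Theorem 7: upper bounds

Case 3 follows from (1). For cases 1 and 2, note that $\mathcal J_k<\infty$ by Lemma 8. Also $\mathcal J_k\ge\mathcal J_1$, by testing on a diagonal entry of mean at most $1$. The next two lemmas then give the upper bounds, on letting $d\to\infty$ and then $\alpha\to0$.

**Lemma 9.** *For $d\ge2k+2$ and $0<\alpha<1$,*
$$\sqrt{\mathcal I^\star(d,k,r)}\le\frac{2r}d\Big(\frac{\sqrt{\mathcal J_k}}{1-\alpha}+\frac{Ckr^2}{\alpha^2d^2}\Big).$$

*Proof.* Let $\Sigma_0$ be feasible for $\mathcal J_k$, with objective value $J<\infty$. Let $\Xi$ be independent of it and as in Lemma 8 with $q=4$. Put $\Sigma=(1-\alpha)\Sigma_0+\alpha\Xi$, so that $X=N\Sigma^{1/2}$ is admissible.

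We use the notation of A.2, where now $\|B\|_*\le2r$ and $\operatorname{tr}\Omega\le r^2$. Differentiating the formula for $\varphi$ gives
$$d\,\dot\varphi=\partial_B\varphi-2\operatorname{tr}(MBM\Omega)\,\varphi. \tag{8}$$
Diagonalize $B$ and integrate by parts in $\Sigma_0$. This represents $\mathbb E\,\partial_B\varphi$ by a variable of $L^2$ norm at most $2r\sqrt J/(1-\alpha)$.

To treat the last term of (8), let $\|A\|_F\le2$ and write
$$\varphi_1\partial_A^2\varphi_0=\partial_A^2\varphi-2\partial_A(\varphi_0\partial_A\varphi_1)+\varphi_0\partial_A^2\varphi_1.$$
Let $s_A$ be the score of $\Xi$. Integration by parts in $\Xi$ represents $\mathbb E[\varphi_1\partial_A^2\varphi_0]$ by
$$\frac{s_A^2-\partial_As_A}{\alpha^2}-\frac{2s_A\gamma_A}\alpha+\Big(\gamma_A^2+\frac k2\|\tilde A\|_F^2-\sum_{i\le k}\|\tilde AN_i\|^2\Big).$$
The last bracket is the second derivative of the Gaussian density of the first $k$ rows, divided by that density. By Lemma 8, (7) and $\Sigma\succeq\alpha\Xi$, the whole expression has $L^2$ norm at most $Ck/\alpha^2$. By polarization, the same bound holds for mixed second derivatives in directions of norm at most $1$.

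For unit vectors $a,b$ and $A=(ab^\top+ba^\top)/2$, (4) gives
$$\Big(\partial_A^2-\frac1n\partial_{aa^\top}\partial_{bb^\top}\Big)\varphi_0=(n^2+n-2)(a^\top Mb)^2\varphi_0.$$
So $\mathbb E[(a^\top Mb)^2\varphi]$ is represented with norm at most $Ck/(\alpha d)^2$. Expanding $B$ and $\Omega$ in their eigenbases, $\mathbb E[\operatorname{tr}(MBM\Omega)\varphi]$ is represented with norm at most $Ck\|B\|_*\operatorname{tr}\Omega/(\alpha d)^2$. Combine (5) and (8), and let $J\downarrow\mathcal J_k$. ∎

We will need a classical identity. Let $\mu$ be a compactly supported probability measure, let $g(z)=\int(z-x)^{-1}d\mu(x)$, and write $g(t+i\eta)=h(t)-i\pi\rho(t)$ for $\eta>0$. Cauchy's theorem gives $\int g(t+i\eta)^3dt=0$. Taking imaginary parts,
$$\int h^2\rho=\frac{\pi^2}3\int\rho^3. \tag{9}$$
If $\mu$ has a density in $L^3$, we may let $\eta\to0$. Then (9) holds with $\rho=\mu$ and $h(t)=h_\mu(t):=\mathrm{p.v.}\int(t-x)^{-1}d\mu(x)$.

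**Lemma 10.** *We have $\mathcal J_1=\frac{16}{27}|a_1|^3$ and $\limsup_{k\to\infty}\mathcal J_k/k\le\frac{18\pi^2}{125}$.*

*Proof.* A real random variable with finite Fisher information $J$ has a density $\psi^2$ with $\psi\in H^1(\mathbb R)$ and $J=4\int\psi'^2$ (Huber and Ronchetti, 2009, Theorem 4.2). If the variable is nonnegative, then $\psi(0)=0$.

The lowest Dirichlet eigenvalue of $-\partial_x^2+tx$ on $(0,\infty)$ is $|a_1|t^{2/3}$, with eigenfunction $\operatorname{Ai}(a_1+t^{1/3}x)$. So a mean at most $1$ forces $J/4\ge|a_1|t^{2/3}-t$. For $t^{1/3}=2|a_1|/3$, the right side is $4|a_1|^3/27$. At this $t$, the normalized squared eigenfunction has mean $\partial_t(|a_1|t^{2/3})=1$, so equality is attained.

For large $k$, we transport a Gaussian ensemble, a device used for instance by Shcherbina (2014). Let $\mu_{\rm sc}$ be the semicircle density on $[-2,2]$. The increasing map sending it to $\mu_\star$ is
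$$\Phi_\star(x)=\tfrac52\Big(1-\Big(\int_x^2\mu_{\rm sc}\Big)^{2/3}\Big),$$
which is $C^1$ on $[-2,2]$. Fix $\alpha>0$. Choose a smooth $\Phi:\mathbb R\to\mathbb R$ with $\Phi'>0$, with $\Phi'=1$ outside a compact set, and with
$$\Phi(-2)=2\alpha,\qquad\Phi_\star'<\Phi'<\Phi_\star'+\alpha\ \text{ on }[-2,2].$$
The image $\mu$ of $\mu_{\rm sc}$ under $\Phi$ has mean at most $1+6\alpha$, and $\int\mu^3=\int\mu_{\rm sc}^3/\Phi'^2\le27/125$.

Let $\Gamma$ be a symmetric $k\times k$ matrix with density proportional to $e^{-k\operatorname{tr}\Gamma^2/4}$. Its spectral measure tends to $\mu_{\rm sc}$, with all moments, and $\lambda_{\min}(\Gamma)\to-2$ in probability (Anderson et al., 2010, Chapter 2). Put $T=\Phi^{-1}$. By the Weyl integration formula, $\Phi(\Gamma)$ has density proportional to $e^{-\Psi}$, where, in terms of eigenvalues,
$$\Psi=\frac k4\sum_iT(\lambda_i)^2-\sum_{i\le j}\ell(\lambda_i,\lambda_j),\qquad\ell(x,y)=\log\frac{T(x)-T(y)}{x-y}.$$
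The function $\ell$ extends smoothly to the diagonal and has bounded derivatives. The eigenvalues of $\nabla\Psi$ are
$$\tfrac k2(TT')(\lambda_i)-\sum_j\partial_1\ell(\lambda_i,\lambda_j)+O(1).$$
Since $h_{\mu_{\rm sc}}(x)=x/2$ on $[-2,2]$, we have $\int\partial_1\ell(x,y)\,d\mu(y)=\frac12(TT')(x)-h_\mu(x)$ on the support of $\mu$. Hence
$$k^{-3}\,\mathbb E\|\nabla\Psi\|_F^2\to\int h_\mu^2\,d\mu.$$
Integration by parts gives $\mathbb E(\operatorname{tr}\nabla\Psi)^2=\mathbb E\,\partial_I^2\Psi=O(k^2)$. By conjugation invariance, (3) and (9), every unit vector $e$ satisfies
$$J_{\Phi(\Gamma)}[ee^\top]=\mathbb E(e^\top\nabla\Psi\,e)^2\le\Big(\frac{18\pi^2}{125}+o(1)\Big)k.$$

To enforce positivity, multiply the density by $\min\{1,(\lambda_{\min})_+/\alpha\}^2$ and renormalize. The normalizing constant tends to $1$. As $\lambda_{\min}$ is $1$-Lipschitz, the new value of $\sqrt J$ is at most $(1+o(1))(\sqrt J+2/\alpha)$. The mean trace is at most $(1+7\alpha)k$ for large $k$. Dividing the matrix by $1+7\alpha$ makes it feasible and multiplies $J$ by $(1+7\alpha)^2$. Let $k\to\infty$ and then $\alpha\to0$. ∎

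### A.7. Proof of Theorem 7: lower bounds

We keep the conventions of A.5 and consider any sequence of admissible bi-invariant noises.

**Case 1.** The matrices $W=X^\top X/d$ are tight. Every subsequence thus has a further subsequence along which $W$ converges in law to some $\Sigma\succeq0$ with $\mathbb E\operatorname{tr}\Sigma\le k$.

Fix a unit vector $e$ and $\phi\in C_c^\infty$. Take $v=rue^\top$, $H=ue^\top$ and $F(y)=\phi((y^\top y-r^2ee^\top)/d)$. With $D=eu^\top X+X^\top ue^\top$,
$$F(Y)=\phi(W+rD/d),\qquad\frac d{2r}\dot F=\Big\langle\nabla\phi(W+rD/d),\ ee^\top+\frac D{2r}\Big\rangle_F.$$
We have $\mathbb E[D\mid X]=0$ and $\mathbb E\|D\|_F^2\le4k$. Subtracting $\nabla\phi(W)$ shows that the term $D/(2r)$ contributes $O(1/d)$ in expectation. Testing (2) on $2rF/d$ now gives
$$\liminf\frac{d^2}{4r^2}\,\mathcal I(X,r)\ge2\,\mathbb E\,\partial_{ee^\top}\phi(\Sigma)-\mathbb E\phi(\Sigma)^2.$$
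The supremum over $\phi$ and $e$ is at least $\mathcal J_k$.

In the other two cases, we test a quadratic form in the first column whose coefficients depend on the other columns.

**Lemma 11.** *Let $K(y')$ be a smooth symmetric $d\times d$ matrix function with $K(Uy')=UK(y')U^\top$ and $\|K\|_{\rm op}\le C_0$, where $C_0$ is fixed along the sequence. Put $\kappa=\operatorname{tr}K/d$, and let $b(y')$ be a smooth invariant real function. Suppose that $\beta\to\infty$, that $r/\beta\to0$, and that*
$$\frac{r^2\sup\|K-\kappa I\|_F}{d\beta}\to0,\qquad\frac{X_1^\top K(X')X_1-b(X')}\beta=\zeta+o_{\mathbb P}(1),$$
*with $\mathbb E\zeta^2$ bounded. Then*
$$\frac{\beta^2}{4r^2}\,\mathcal I(X,r)\ge2\,\mathbb E\kappa-\mathbb E\zeta^2-o(1).$$

*Proof.* Take $v=rue_1^\top$ and $H=ue_1^\top$, which leave $X'$ unchanged. Let $\tau$ be smooth and bounded, with $0\le\tau'\le1$, with $\tau''$ bounded, and with $\tau(t)=t$ on $[-A,A]$. Set $F=\tau(P)$, where
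$$P(y)=(y_1^\top Ky_1-b-r^2\kappa)/\beta.$$
At $Y$ we have $P=P_0+2rx/\beta$. Here $x=u^\top KX_1$ is odd in $u$, $P_0$ is even in $u$, and $\mathbb Ex^2\le C_0^2$. By (3) and the hypotheses, $P=\zeta+o_{\mathbb P}(1)$. Hence $\mathbb EF(Y)^2\le\mathbb E\zeta^2+o(1)$. Moreover,
$$\frac\beta{2r}\mathbb E\dot F=\mathbb E[\tau'(P)\,u^\top Ku]+\frac1r\mathbb E\big[x\,(\tau'(P)-\tau'(P_0))\big]\ge\mathbb E\kappa-C_0\,\mathbb P(|P|>A)-O(1/\beta).$$
Finally, $\limsup\mathbb P(|P|>A)=O(A^{-2})$. Test (2) on $2rF/\beta$, and let $A\to\infty$ after $d\to\infty$. ∎

**Case 2.** Fix $0<\eta<1$ and $L>1$. Let $W=X^\top X/d$, with empirical spectral measure $\mu$, and let $W'=X'^\top X'/d$. For $z=t+i\eta$, put
$$g=\frac{\operatorname{tr}(z-W)^{-1}}k=h-i\pi\rho,\qquad\tilde g=\frac{\operatorname{tr}(z-W')^{-1}}{k-1}=\tilde h-i\pi\tilde\rho,\qquad g_1=e_1^\top(z-W)^{-1}e_1.$$
Interlacing gives $|g-\tilde g|\le C/(k\eta)$. The law of $W$ is conjugation invariant, so (3), applied conditionally on the spectrum, gives $\mathbb E|g_1-g|^2\le2/(k\eta^2)$. By the Schur complement formula,
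$$\frac1{g_1}=z-\frac{X_1^\top K_zX_1}d,\qquad K_z=I+\frac{X'(z-W')^{-1}X'^\top}d=z\,(z-X'X'^\top/d)^{-1}.$$
In particular $\|K_z\|_{\rm op}\le|z|/\eta$, and $\sup_{|t|\le L}|1/g_1|=O_{\mathbb P}(1)$.

We apply Lemma 11 with $\beta=d\sqrt{2/k}$ and
$$K=-2\operatorname{Re}\int_{-L}^L\tilde g^2K_z\,\tilde\rho\,dt,\qquad b=2d\operatorname{Re}\int_{-L}^L(\tilde g-z\tilde g^2)\,\tilde\rho\,dt.$$
The matrix $K$ is uniformly bounded, and it is scalar on the orthogonal complement of the columns of $X'$. Therefore
$$\|K-\kappa I\|_F=O(\sqrt k),\qquad\kappa=-2\operatorname{Re}\int_{-L}^Lg^2\rho\,dt+O(k/d+1/k).$$
The conditions on $r$ in the lemma then follow from $kr^2/d^2\to0$.

Using $\tilde g-\tilde g^2/g_1=(g_1-\tilde g)-(g_1-\tilde g)^2/g_1$, we obtain
$$\frac{X_1^\top KX_1-b}d=-2\operatorname{Re}\int_{-L}^L\Big(\tilde g-\frac{\tilde g^2}{g_1}\Big)\tilde\rho\,dt=-2\operatorname{Re}\int_{-L}^L(g_1-g)\rho\,dt+O_{\mathbb P}(1/k).$$
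So the last hypothesis of the lemma holds with
$$\zeta=\sqrt{\tfrac k2}\Big(e_1^\top\phi_L(W)e_1-\int\phi_L\,d\mu\Big),\qquad\phi_L(x)=2\int_{-L}^L\frac{(x-t)\rho(t)}{(x-t)^2+\eta^2}\,dt.$$
The function $\phi_L$ depends only on the spectrum. By (3), $\mathbb E\zeta^2\le\mathbb E\int\phi_L^2\,d\mu\le\eta^{-2}$.

We now evaluate the resulting bound. Let $P_\eta$ be the Cauchy kernel, so that $\rho=P_\eta*\mu$. Since $\mu$ is supported on $[0,\infty)$ and $\mathbb E\int x\,d\mu\le1$, we have $\mathbb E\int_{|t|>L}\rho\le C/L$. Replacing $L$ by $\infty$ in the expressions for $\mathbb E\kappa$ and $\mathbb E\int\phi_L^2\,d\mu$ thus costs $O(\eta^{-2}L^{-1})$.

We have $\phi_\infty(x)=2\operatorname{Re}g(x+2i\eta)=2(P_\eta*h)(x)$. By Jensen's inequality and (9),
$$\int\phi_\infty^2\,d\mu\le4\int h^2\rho=\frac{4\pi^2}3\int\rho^3=-2\operatorname{Re}\int g^2\rho .$$
Letting $d\to\infty$ and then $L\to\infty$ yields
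$$\liminf\frac{d^2}{2kr^2}\,\mathcal I(X,r)\ge\frac{4\pi^2}3\liminf\mathbb E\int\rho^3. \tag{10}$$

To bound the right side, define $a(t)=\frac{18}{125}(\frac52-t)_+$ for $t\ge0$, and $a(t)=a(0)(1+t/\sqrt\eta)_+$ for $t<0$. This function is bounded and $O(\eta^{-1/2})$-Lipschitz. As $\eta\to0$, we therefore have $\|P_\eta*a-a\|_\infty\to0$. We also have
$$\int a^{3/2}\to\frac{27}{125},\qquad\mathbb E\int a\,d\mu\ge\frac{18}{125}\cdot\frac32=\frac{27}{125}.$$
The pointwise inequality $\rho^3\ge3a\rho-2a^{3/2}$ now gives $\mathbb E\int\rho^3\ge27/125-o(1)$ as $\eta\to0$, uniformly in $d$, $k$ and $X$. With (10), this gives the constant $2\cdot\frac{4\pi^2}3\cdot\frac{27}{125}=\frac{72\pi^2}{125}$.

**Case 3.** Fix $\alpha>0$. Put $S=XX^\top/k$, $S'=X'X'^\top/k$ and $K=(S'+\alpha I)^{-1}$. Define
$$Q=X_1^\top(S+\alpha I)^{-1}X_1,\qquad t=\operatorname{tr}[S(S+\alpha I)^{-1}],\qquad t'=\operatorname{tr}[S'K].$$
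The matrix $X^\top(S+\alpha I)^{-1}X$ has a conjugation-invariant law, rank at most $d$, operator norm at most $k$, and trace $kt$. By (3), $\mathbb E(Q-t)^2\le2d$. Also $t,t'\le d$, and $|t-t'|\le1$ by interlacing.

The Sherman–Morrison formula gives $X_1^\top KX_1=\omega(Q)$, where $\omega(s)=s/(1-s/k)$. Since $d/k\to0$, we have $\omega'=1+o_{\mathbb P}(1)$ between $Q$ and $t'$. Moreover $\|K-\kappa I\|_F\le\sqrt d/\alpha$ and $r^2/d\to0$. Lemma 11 therefore applies with
$$b=\omega(t'),\qquad\beta=\sqrt{2d},\qquad\zeta=(Q-t)/\beta.$$
Here $\mathbb E\zeta^2\le1$, and Jensen's inequality gives $\mathbb E\kappa\ge1/(1+\alpha)$. Hence
$$\liminf\frac d{2r^2}\,\mathcal I(X,r)\ge\frac2{1+\alpha}-1.$$
Letting $\alpha\to0$ completes the proof. ∎
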